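# Exact Learning Rates for Quantile Regression with $l_1$ and Laplacian Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case learning rate of semi-supervised quantile regression with an $l_1$ coefficient penalty and a graph Laplacian penalty. The kernel is continuous and need not be symmetric or positive definite. Suppose there are $l$ labeled and $u$ unlabeled points, a source condition of order $s$, a capacity exponent $\mu$, and a quantile of $p$-average type $q$. Then the rate is

$$l^{-\Theta_*}+(l+u)^{-s},\qquad \frac1{\Theta_*}=2-\min\Big\{\frac{2-\mu}{q},\frac p{p+1}\Big\}+\mu\Big(\frac1{2s}-1\Big)_+ .$$

Our upper and lower bounds agree up to constants when $pq/(p+1)>2-\mu$, and up to an arbitrarily small power of $l$ otherwise. The earlier bound for this algorithm required $u=l$ and was at best $l^{-s/2}$. The main step shows that random centres with bounded coefficients approximate smooth targets faster than the Monte Carlo rate.

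## Keywords

Semi-Supervised Learning, Quantile Regression, $l_1$-Regularizer, Hypothesis Error, Lower Bounds

## 1. Introduction

A conditional quantile describes a chosen part of the response distribution, and it can be estimated by minimizing the pinball loss [2]. Unlabeled inputs can enter such an estimate in two ways: as centres of a kernel expansion, and as vertices of a graph whose Laplacian penalizes oscillation [3]. Feng, Chen and Rong [1] combined both with an $l_1$ penalty. Their work builds on coefficient regularization for least squares [4] [5] and for quantiles [6] [7] [8].

Their main result [1, Theorem 6.1] takes $u=l$ and bounds the $q$-th power of an $L^{p^*}$ error. The bound contains a term $l^{-\beta s}$ with $\beta\le1/2$, so it is never better than $l^{-s/2}$. Moreover, their estimate of the hypothesis error, taken from [8], replaces an integral by a sample mean and cannot give a rate beyond $(l+u)^{-1/2}$.

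We analyze the same algorithm under the same source, capacity and noise conditions, for every $u\ge0$. For $u=l$ the exact exponent is $\min\{s,\vartheta_*\}$, where

$$\vartheta_*=\min\Big\{\frac q{2q-2+\mu},\frac{p+1}{p+2}\Big\}>\frac12 .$$

This always exceeds $s/2$, and it can be arbitrarily close to $1$. We also determine how many unlabeled points are useful.

Two other lines of work are close to ours.

- Steinwart and Christmann [9] treat a fixed reproducing kernel Hilbert space, where there is no hypothesis error. For a target in that space and under an eigenvalue condition, they obtain the exponent $1/(2-\theta(1-\mu/2))$, with $\theta=\min\{2/q,p/(p+1)\}$. The same exponent governs the sample error in [1]. Our $\vartheta_*$ uses the uniformity of the capacity condition. It is never smaller, and it is strictly larger when $pq/(p+1)<2$.
- Rudi and Rosasco [10] and Wang and Feng [11] study ridge penalties with $n$ random features. For $s\ge1/2$ their feature counts correspond to the approximation exponent $s/(1+(s-\frac12)\mu)$, under an effective-dimension condition. Under the stronger capacity condition used here, we obtain every exponent up to $s$ that is below $1/\mu$. The quantile rates of [11] are faster than ours, but they require a bounded conditional density. We show that without such a bound, no expansion over $n$ sampled centres has worst-case excess risk $o(n^{-s})$.

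The proofs use entropy duality [12], the entropy estimates of [13], and the localization method of [14] [15]. The approximation argument combines the classical $\varepsilon$-net argument [16] with the idea of sampling inequalities from scattered data approximation [17]. For greedily chosen centres, approximation rates in terms of the entropy of the convex hull were obtained in [18].

## 2. The Model

Let $X\subset\mathbb R^d$ be compact, and let $\rho$ be a probability measure on $X\times[-1,1]$ with marginal $\rho_X$. Put $n=l+u$. We observe independent pairs $(x_i,y_i)\sim\rho$ for $i\le l$, and further independent inputs $x_i\sim\rho_X$ for $l<i\le n$.

Fix $\tau\in(0,1)$. Let $\rho_\tau(r)=\max\{\tau r,(\tau-1)r\}$, and let $f^*:X\to[-1,1]$ be the conditional $\tau$-quantile. Define

$$\mathcal E(f)=\int\rho_\tau(y-f(x))\,d\rho,\qquad \mathcal E_z(f)=\frac1l\sum_{i=1}^l\rho_\tau(y_i-f(x_i)),$$

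and the excess risks $\Delta(f)=\mathcal E(f)-\mathcal E(f^*)$ and $\Delta_z(f)=\mathcal E_z(f)-\mathcal E_z(f^*)$.

Let $K$ be continuous on $X\times X$, with $|K|\le\kappa$ for some $\kappa\ge1$, and write $K_t=K(\cdot,t)$. For $\alpha\in\mathbb R^n$ set

$$f_\alpha=\sum_{i=1}^n\alpha_iK_{x_i},\qquad \Omega(\alpha)=\sum_{i=1}^n|\alpha_i|,\qquad J(f)=\frac1{n^2}\sum_{i,j=1}^n\omega_{ij}\big(f(x_i)-f(x_j)\big)^2 .$$

The weights $\omega_{ij}\in[0,\omega]$ may depend on the data in any way. The estimator of [1] is $f_z=f_{\hat\alpha}$, where

$$\hat\alpha\in\arg\min_{\alpha\in\mathbb R^n}\big\{\mathcal E_z(f_\alpha)+\gamma_A\Omega(\alpha)+\gamma_IJ(f_\alpha)\big\}.\tag{2.1}$$

All our statements hold for every minimizer.

## 3. The Restrictions

Let $\pi_M$ denote truncation to $[-M,M]$, and let $\pi=\pi_1$. We write $\|\cdot\|_v$ for the (quasi-)norm of $L^v(\rho_X)$, and $\|f\|_{v,m}^v=m^{-1}\sum_{i\le m}|f(x_i)|^v$. Covering numbers are denoted by $\mathcal N$. On $L^2(\rho_X)$ define

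$$L_K\psi=\int\psi(t)K_t\,d\rho_X(t),\qquad T=L_KL_K^* .$$

Let $B_R$ be the set of finite sums $\sum_jc_jK_{t_j}$ with $t_j\in X$ and $\sum_j|c_j|\le R$.

**Definition 3.1.** *Let $0<s\le1$, $0<\mu<2$, $0<p\le\infty$ and $1<q<\infty$. The problem $(X,K,\rho)$ satisfies the restrictions with constant $C_0$ if the following hold.*

**(A1)** *$f^*=T^sg$ with $\|g\|_2\le C_0$.*

**(A2)** *$\log\mathcal N(B_1,L^2(Q),\eta)\le C_0\eta^{-\mu}$ for all $\eta>0$ and all empirical measures $Q$ on $X$.*

**(A3)** *For almost every $x$ there are $a_x\in(0,2]$ and $b_x>0$ such that, for $0\le t\le a_x$, both $(f^*(x)-t,f^*(x))$ and $(f^*(x),f^*(x)+t)$ have $\rho(\cdot\mid x)$-measure at least $b_xt^{q-1}$. Moreover, $\|(b_xa_x^{q-1})^{-1}\|_p\le C_0$.*

Conditions (A1) and (A3) are the approximation and noise conditions of [1]. By [5], the standing smoothness assumption on $K$ in [1] implies (A2), with the exponent $\mu$ used there. We assume (A1)–(A3) throughout.

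Put $p^*=pq/(p+1)$, where $p/(p+1)=1$ if $p=\infty$, and put $\bar s=\min\{s,1/2\}$. Fix a number $\zeta$ with

$$0<\zeta\le\frac{2-\mu}q,\qquad \zeta<\frac p{p+1},\tag{3.1}$$

and define

$$\frac1\vartheta=2-\zeta,\qquad \frac1\Theta=2-\zeta+\mu\Big(\frac1{2\bar s}-1\Big).\tag{3.2}$$

Then $1/2<\vartheta<1$, $\mu\vartheta<1$ and $\Theta\le\vartheta$. We write $\vartheta_*$ and $\Theta_*$ for the values of (3.2) at

$$\zeta_*=\min\{(2-\mu)/q,\ p/(p+1)\}.$$

If $p^*>2-\mu$, we may take $\zeta=\zeta_*$. Otherwise $\zeta$ can be arbitrarily close to $\zeta_*$.

Constants $c,C>0$ may change from line to line. They depend only on $\tau,p,q,s,\mu,\zeta,\kappa,\omega,C_0$ and on auxiliary parameters that are explicitly fixed. For $0<\delta<1$ we write $\Lambda=\log(e/\delta)$.

**Lemma 3.1** ([9, Theorem 2.7]). *Every measurable $f:X\to[-1,1]$ satisfies*

$$\|f-f^*\|_{p^*}^q\le2^{q-1}qC_0\,\Delta(f).$$

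**Lemma 3.2.** *For all $\eta>0$:*

(i) *For fixed $2\le k<\infty$ and every empirical measure $Q$, we have $\log\mathcal N(B_1,L^k(Q),\eta)\le C\eta^{-\mu}$.*

(ii) *The class $\Phi=\{L_K^*h:\|h\|_2\le1\}$ satisfies $\log\mathcal N(\Phi,C(X),\eta)\le C\eta^{-\mu}$.*

*Proof.* (i) A finite set is $t$-shattered by a class $\mathcal F$ if there is a function $g_0$ on it such that, for each subset, some $f\in\mathcal F$ has $f\ge g_0+t$ on the subset and $f\le g_0$ on the rest. Let $\mathrm v(\mathcal F,t)$ be the largest size of such a set.

We use [13, Theorem 1.3 and the $L_p$ extension stated after it]. If $\mathrm v(\mathcal F,at)\le\mathrm v(\mathcal F,t)/2$ for some $a>1$ and all $t>0$, then

$$\log\mathcal N(\mathcal F,L^k(Q),t)\le C\,\mathrm v(\mathcal F,ct)$$

for every finitely supported $Q$, with constants depending only on $a$ and $k$.

If $B_1$ $t$-shatters $j$ points, the Varshamov–Gilbert bound gives at least $e^{j/8}$ functions that are $t/2$-separated in the empirical $L^2$ norm on those points. Hence (A2) gives $\mathrm v(B_1,t)\le(A/t)^\mu$ for a constant $A$.

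To obtain the regularity hypothesis, let $\mathcal F$ consist of the functions on the disjoint union $X\sqcup\mathbb N$ whose restriction to $X$ is in $B_1$ and whose value at $j\ge1$ lies in $[0,Aj^{-1/\mu}]$. Then

$$\lfloor(A/t)^\mu\rfloor\le\mathrm v(\mathcal F,t)\le2\lfloor(A/t)^\mu\rfloor .$$

The cited theorem therefore applies with $a=4^{1/\mu}$. Taking $Q$ supported in $X$ proves (i).

(ii) By the law of large numbers, applied to finite separated subsets of $B_1$, (A2) also holds for $Q=\rho_X$ with another constant. The duality theorem of [12] states that a compact operator $V$ from a Banach space $E$ into a Hilbert space $H$ satisfies

$$\log\mathcal N(V^*B_H,E^*,\eta)\le C\log\mathcal N(VB_E,H,c\eta),$$

where $B_E,B_H$ are the unit balls and $c,C$ are universal. Apply it to $V:\ell_1(X)\to L^2(\rho_X)$ given by $V(c_t)=\sum_tc_tK_t$. Its adjoint is $(V^*h)(t)=\langle h,K_t\rangle=L_K^*h(t)$. □

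## 4. Error Analysis

### 4.1. Error Decomposition

**Proposition 4.1.** *Let $0\le\gamma_I\le1$. For every $\alpha\in\mathbb R^n$,*

$$\Delta(\pi f_z)+2\gamma_A\Omega(\hat\alpha)\le\mathcal S+2\mathcal H(\alpha)+4\gamma_IJ(f^*),$$

*where*

$$\mathcal S=\Delta(\pi f_z)-2\Delta_z(\pi f_z),\qquad \mathcal H(\alpha)=\|f_\alpha-f^*\|_{1,l}+8\omega\|f_\alpha-f^*\|_{2,n}^2+\gamma_A\Omega(\alpha).$$

*Proof.* Since $|y_i|\le1$, truncation does not increase $\mathcal E_z$. By (2.1) and $J\ge0$,

$$\Delta_z(\pi f_z)+\gamma_A\Omega(\hat\alpha)\le\Delta_z(f_\alpha)+\gamma_A\Omega(\alpha)+\gamma_IJ(f_\alpha).$$

The loss is 1-Lipschitz, so $\Delta_z(f_\alpha)\le\|f_\alpha-f^*\|_{1,l}$. Also,

$$J(f_\alpha)\le2J(f^*)+2J(f_\alpha-f^*)\le2J(f^*)+8\omega\|f_\alpha-f^*\|_{2,n}^2 .$$

Substitute these bounds, multiply by two and add $\mathcal S$. □

### 4.2. Estimation of the Hypothesis Error for Smooth Targets

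**Proposition 4.2.** *Fix $\beta$ with $1/2\le\beta\le s$ and $\beta\mu<1$. There is a constant $R_0\ge1$ such that, with probability at least $1-\delta$, some $\alpha\in\mathbb R^n$ satisfies*

$$\Omega(\alpha)\le R_0,\qquad\|f_\alpha-f^*\|_2\le C(\Lambda/n)^\beta .$$

*Proof.* **Step 1: a sampling inequality.** For $k\ge1$ put $a_k=\kappa2^{-k}$. By Lemma 3.2(ii), there is an $a_k/4$-net $\Phi_k\subset\Phi$ for the supremum norm with $\log|\Phi_k|\le Ca_k^{-\mu}$. Put

$$w_k=n^{-1}\log(2^k|\Phi_k|/\delta)\le C\Lambda a_k^{-\mu}/n .$$

A fixed set of measure greater than $w_k$ misses all inputs with probability at most $e^{-nw_k}$. By a union bound, with probability at least $1-\delta$ the following holds for all $k$ and all $\varphi\in\Phi_k$: if $\{|\varphi|>3a_k/4\}$ contains no input, then its measure is at most $w_k$. We work on this event.

Take $\phi\in\Phi$, so that $|\phi|\le\kappa$, and let $M_\phi=\max_{i\le n}|\phi(x_i)|$. Given $4M_\phi<a<\kappa$, choose $k$ with $a_k\le a<2a_k$, and choose $\varphi\in\Phi_k$ within $a_k/4$ of $\phi$. Since $M_\phi<a_k/2$, the set $\{|\varphi|>3a_k/4\}$ contains no input. It also contains $\{|\phi|>a\}$. Therefore

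$$\rho_X(|\phi|>a)\le C\Lambda a^{-\mu}/n .$$

Let $r=1/\beta$, so that $r>\mu$. Integrating the tail bound gives

$$\|\phi\|_r^r\le(4M_\phi)^r+\frac{C\Lambda}n\int_0^\kappa a^{r-1-\mu}\,da\le(4M_\phi)^r+\frac{C\Lambda}n .$$

Hence

$$\|\phi\|_{1/\beta}\le4\max_{i\le n}|\phi(x_i)|+C(\Lambda/n)^\beta\qquad\text{for all }\phi\in\Phi.\tag{4.1}$$

**Step 2: interpolation.** Let $S=L_K^*L_K$, and define its complex powers spectrally, with value zero on $\ker S$. If $\operatorname{Re}w=0$, then $\|S^{w/2}\phi\|_2\le\|\phi\|_2$. If $\operatorname{Re}w=1$, then

$$\|S^{w/2}\phi\|_2=\|L_K\phi\|_2\le\kappa\|\phi\|_1 .$$

Stein's interpolation theorem for analytic families [19], at $w=2\beta-1$, gives $\|S^{\beta-1/2}\phi\|_2\le\kappa^{2\beta-1}\|\phi\|_{1/\beta}$. By the singular value decomposition of $L_K$,

$$\|T^\beta h\|_2=\|S^{\beta-1/2}L_K^*h\|_2\le\kappa^{2\beta-1}\|L_K^*h\|_{1/\beta}.\tag{4.2}$$

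**Step 3: duality.** We have $\langle f^*,h\rangle=\langle T^{s-\beta}g,T^\beta h\rangle$. By (4.1) and (4.2), for all $h$ with $\|h\|_2\le1$,

$$\langle f^*,h\rangle\le R_0\max_{i\le n}|\langle K_{x_i},h\rangle|+C(\Lambda/n)^\beta.\tag{4.3}$$

Let $f_\alpha$ be the $L^2$ projection of $f^*$ onto the compact convex set $\{f_{\alpha'}:\Omega(\alpha')\le R_0\}$. If $f_\alpha\ne f^*$, take $h=(f^*-f_\alpha)/\|f^*-f_\alpha\|_2$. The projection maximizes $\langle\cdot,h\rangle$ over that set, so

$$\langle f_\alpha,h\rangle=R_0\max_{i\le n}|\langle K_{x_i},h\rangle| .$$

Now (4.3) gives $\|f^*-f_\alpha\|_2=\langle f^*-f_\alpha,h\rangle\le C(\Lambda/n)^\beta$. □

### 4.3. Estimation of the Regularization and Hypothesis Errors for Rough Targets

For $s<1/2$, the usual sample-mean construction suffices after a spectral cut-off.

**Proposition 4.3.** *Let $s<1/2$, $n^{-s}\le\varepsilon\le1/\Lambda$ and $\gamma_A\le\varepsilon^{1/(2s)}$. Suppose that $u\le l^2$ or $\delta\ge1/(2l)$. With probability at least $1-\delta$, some $\alpha$ satisfies $\mathcal H(\alpha)\le C\varepsilon\Lambda$.*

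*Proof.* Put $\sigma=\varepsilon^{1/(2s)}\ge n^{-1/2}$ and $R=\varepsilon/\sigma\ge1$. Then $R\le\varepsilon\sqrt n$ and $R/\sigma\le\varepsilon n$.

Let $\Pi$ be the spectral projection of $T$ for $[\sigma^2,\infty)$. Define $\psi=L_K^*T^{s-1}\Pi g$ and $f_\sigma=L_K\psi$, so that $f_\sigma=\Pi f^*$ in $L^2$. Spectral calculus and $|K|\le\kappa$ give

$$\|\psi\|_2\le CR,\quad\|\psi\|_\infty\le CR/\sigma,\quad\|f_\sigma-f^*\|_2\le C\varepsilon,\quad\|f_\sigma-f^*\|_\infty\le CR .$$

Set $\alpha_i=\psi(x_i)/n$. Each of the five estimates below holds with probability at least $1-\delta/5$.

By Bernstein's inequality, the mean of $m$ independent copies of a variable $\xi\in[0,b]$ is at most $2E\xi+Cb\Lambda/m$ with that probability. This gives

$$\Omega(\alpha)\le CR\Lambda,\qquad\|f_\sigma-f^*\|_{2,n}^2\le C\varepsilon^2\Lambda .$$

If $u\le l^2$, then $R\le\sqrt2\,\varepsilon l$, and it also gives

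$$\|f_\sigma-f^*\|_{1,l}\le C\varepsilon\Lambda .$$

If instead $\delta\ge1/(2l)$, this last bound follows from Chebyshev's inequality, because the variance of its left side is at most $C\varepsilon^2/l$.

Let $W_j=f_\alpha(x_j)-f_\sigma(x_j)$. Given $x_j$, this is one term bounded by $C\varepsilon$ plus $n-1$ independent centred terms. Each of the latter is bounded by $C\varepsilon$, and their total variance is at most $CR^2/n\le C\varepsilon^2$. Bernstein's inequality therefore gives $(E|W_j|^k)^{1/k}\le Ck\varepsilon$ for $k\ge2$.

By Minkowski's inequality, $(m^{-1}\sum_{j\le m}W_j^2)^{1/2}$ obeys the same moment bound. Markov's inequality with $k=2\log(5e/\delta)$ yields

$$\|f_\alpha-f_\sigma\|_{2,m}\le C\varepsilon\Lambda\qquad\text{for }m=l\text{ and }m=n.$$

Combine the five estimates, using $\varepsilon\Lambda\le1$ and $\gamma_AR\le\varepsilon$. □

### 4.4. Estimation of the Sample Error

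Write $P$ for expectation under $\rho$, and $P_m$ for the mean over $m$ independent observations.

**Proposition 4.4.** *Fix $M\ge1$ and $C_1>0$. For $R\ge1$ let $\mathcal G=\{\pi_Mf-f^*:f\in B_R\}$. Let $F(x,y,t)$ be measurable and 1-Lipschitz in $t$, with $F(x,y,0)=0$, and put $F_h(x,y)=F(x,y,h(x))$. Suppose that*

$$\|h\|_{p^*}^q\le C_1PF_h\qquad\text{for all }h\in\mathcal G.\tag{4.4}$$

*Then, with probability at least $1-\delta$, all $h\in\mathcal G$ satisfy*

$$|PF_h-P_mF_h|\le\frac12PF_h+C\Big(\frac{R^\mu+\Lambda}m\Big)^\vartheta .$$

*Proof.* Let $r_0=A((R^\mu+\Lambda)/m)^\vartheta$, where $A\ge1$ is a large constant. Since $|F_h|\le M+1$, we may assume $r_0\le M+1$. For $r_0\le r\le2(M+1)$ define

$$\mathcal G_r=\{h\in\mathcal G:PF_h\le r\},\qquad\mathfrak R=E\sup_{h\in\mathcal G_r}\Big|\frac1m\sum_{i\le m}\epsilon_ih(x_i)\Big|,$$

where the $\epsilon_i$ are independent random signs. Empty classes can be ignored.

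Put $\lambda=q\zeta/2$, so that $\lambda\le1-\mu/2$. By (3.1) we can fix $\lambda'$ and $v$ with

$$2\lambda<2\lambda'<v<\min\{2,p^*\}.$$

Define $k\in(2,\infty)$ by $1/2=\lambda'/v+(1-\lambda')/k$.

**Step 1: chaining.** Condition on the inputs, and let $D=\sup_{h\in\mathcal G_r}\|h\|_{v,m}$ and $a_j=2(M+1)2^{-j}$. By Lemma 3.2(i), $\mathcal G_r$ contains an $a_j$-net for $\|\cdot\|_{k,m}$ of log-cardinality at most $C(R/a_j)^\mu$. For $j=0$ one function suffices.

The difference of two successive approximants to a given $h$ has $\|\cdot\|_{k,m}\le3a_j$ and $\|\cdot\|_{v,m}\le CD$. By Hölder's inequality, its $\|\cdot\|_{2,m}$ norm is at most $C\min\{a_j,D^{\lambda'}a_j^{1-\lambda'}\}$. The initial approximant obeys this bound with $j=0$.

Apply the maximal inequality for finite Rademacher classes at each level. Since $a_j^{-\mu/2}\le Ca_j^{\lambda-1}$, the conditional Rademacher average is at most

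$$C\sqrt{R^\mu/m}\sum_{j\ge0}\min\{a_j^\lambda,D^{\lambda'}a_j^{\lambda-\lambda'}\}\le C\sqrt{R^\mu/m}\,D^\lambda.\tag{4.5}$$

**Step 2: the empirical radius.** Put $b=r^{1/q}$ and $\chi(t)=(|t|^v-b^v)_+$. By (4.4), $P\chi(h)\le Cb^v$ on $\mathcal G_r$. On $[-M-1,M+1]$, the function $\chi$ has Lipschitz constant at most

$$C\max\{1,b^{v-1}\}\le Cb^{v-q}=Cb^v/r,$$

because $b\le C$ and $q\ge\max\{1,v\}$. Since $|t|^v\le b^v+\chi(t)$, symmetrization and contraction give

$$ED^v\le Cb^v(1+\mathfrak R/r).$$

Insert this into (4.5), using Jensen's inequality and $\lambda<v$. Since $R^\mu/m\le r^{2-\zeta}/A$,

$$\mathfrak R\le C\sqrt{R^\mu/m}\;r^{\zeta/2}(1+\mathfrak R/r)\le CA^{-1/2}(r+\mathfrak R).$$

For large $A$ it follows that $\mathfrak R\le CA^{-1/2}r$.

**Step 3: concentration.** On $\mathcal G_r$ we have $PF_h^2\le C\|h\|_v^v\le Cr^\zeta$. Talagrand's inequality (see [14, Theorem 2.1]) and contraction give, with probability at least $1-e^{-t}$,

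$$\sup_{h\in\mathcal G_r}|PF_h-P_mF_h|\le C\big(\mathfrak R+\sqrt{r^\zeta t/m}+t/m\big).$$

Use this with $r_j=2^jr_0\le2(M+1)$ and $t_j=\Lambda+j$. Then $\sum_je^{-t_j}\le\delta$ and $t_j/m\le r_j^{2-\zeta}/A$. For large $A$, each supremum is therefore at most $r_j/4$.

Given $h$, take the least $j$ with $PF_h\le r_j$. Then $r_j\le2PF_h+r_0$, and the assertion follows. □

## 5. Total Error Bound

**Proposition 5.1.** *Let $\gamma_A>0$ and $0\le\gamma_I\le1$. With probability at least $1-\delta$,*

$$\Delta(\pi f_z)\le2\inf_\alpha\mathcal H(\alpha)+4\gamma_IJ(f^*)+C(\gamma_A^\mu l)^{-\vartheta/(1-\mu\vartheta)}+C\Lambda l^{-\vartheta}.$$

*Proof.* Apply Proposition 4.4 with $M=1$, $m=l$ and

$$F(x,y,t)=\rho_\tau(y-f^*(x)-t)-\rho_\tau(y-f^*(x)).$$

Condition (4.4) is Lemma 3.1. Use all radii $R=2^j$, $j\ge0$, with failure probabilities $2^{-j-1}\delta$. The resulting addition to $\Lambda$ is absorbed, since $j+1\le C2^{j\mu}$. Choosing the smallest of these radii that is at least $\Omega(\hat\alpha)$ gives

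$$\mathcal S\le Cl^{-\vartheta}\big(\Omega(\hat\alpha)^{\mu\vartheta}+\Lambda\big).$$

Since $\mu\vartheta<1$, Young's inequality gives

$$Cl^{-\vartheta}\Omega(\hat\alpha)^{\mu\vartheta}\le2\gamma_A\Omega(\hat\alpha)+C'(\gamma_A^\mu l)^{-\vartheta/(1-\mu\vartheta)}.$$

Now apply Proposition 4.1. □

## 6. Convergence Rate and Main Result

**Theorem 6.1.** *Assume (A1)–(A3), and let $\Theta$ be given by (3.1) and (3.2). Let $l\ge1$, $u\ge0$, $\gamma_A=l^{-\Theta/(2\bar s)}$ and $0\le\gamma_I\le1$. Let $0<\delta<1$; if both $s<1/2$ and $u>l^2$, assume also that $\delta\ge1/l$. Then, with probability at least $1-\delta$,*

$$\|\pi f_z-f^*\|_{p^*}^q+\Delta(\pi f_z)\le C\Big\{\big(l^{-\Theta}+(l+u)^{-s}\big)\log\frac e\delta+\gamma_IJ(f^*)\Big\}.\tag{6.1}$$

Since $J(f^*)\le4\omega$, the last term is absorbed whenever $\gamma_I\le l^{-\Theta}+(l+u)^{-s}$. This includes the choice $\gamma_I=\gamma_A^{2-s}$ made in [1].

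*Proof.* By Lemma 3.1 it suffices to bound $\Delta(\pi f_z)$. Put $\varepsilon=\max\{l^{-\Theta},n^{-s}\}$. Since $\Delta(\pi f_z)\le2$, we may assume $\varepsilon\log(2e/\delta)\le1$.

By (3.2), $1-\mu\Theta/(2\bar s)=\Theta(1-\mu\vartheta)/\vartheta$. Hence

$$(\gamma_A^\mu l)^{-\vartheta/(1-\mu\vartheta)}=l^{-\Theta}.$$

Apply Proposition 5.1 with $\delta/2$. It remains to find $\alpha$ with $\mathcal H(\alpha)\le C\varepsilon\Lambda$, with probability at least $1-\delta/2$. For $s<1/2$, this is Proposition 4.3.

For $s\ge1/2$, we have $\Theta=\vartheta$ and $\gamma_A\le\varepsilon$. Proposition 4.2 with $\beta=\min\{s,\vartheta\}$ gives $\alpha$ such that $\Omega(\alpha)\le R_0$ and $h=f_\alpha-f^*$ satisfies $\|h\|_1\le C\varepsilon\Lambda$.

Now use Proposition 4.4 with $R=R_0$, $M=\kappa R_0$ and $F(x,y,t)=|t|$, which involves no labels. The class $\mathcal G$ contains $h$. Condition (4.4) holds because every $h'\in\mathcal G$ satisfies $\|h'\|_{p^*}^q\le\|h'\|_q^q\le(M+1)^{q-1}\|h'\|_1$. Taking $m=l$ and $m=n$ gives

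$$\|h\|_{1,l}+\|h\|_{1,n}\le C\varepsilon\Lambda .$$

Finally, $\|h\|_{2,n}^2\le(M+1)\|h\|_{1,n}$. Allowing failure probability $\delta/6$ in each of these three applications completes the proof. □

Neither term of the rate can be improved, even by choosing the regularization parameters after seeing the data.

**Theorem 6.2.** *Fix $\tau,p,q,s,\mu$. There are $c,C_0,l_0>0$ such that, for all $l\ge l_0$ and $u\ge0$, each statement below holds with probability at least $c$ for some problem. The problem has $X$ a finite set of integers and $\kappa=1$, and it satisfies (A1)–(A3) with constant $C_0$.*

(a) *Every $\alpha\in\mathbb R^n$ satisfies $\Delta(\pi f_\alpha)\ge c(l+u)^{-s}$. Moreover, for all $\gamma_A>0$, all $\gamma_I\ge0$ and all nonnegative weights,*

$$\|\pi f_z-f^*\|_{p^*}^q\ge c(l+u)^{-s}.$$

(b) *Suppose that $\gamma_I=0$, or that $\omega_{ij}=0$ whenever $|x_i-x_j|\ge1$. Then, for all $\gamma_A>0$,*

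$$\|\pi f_z-f^*\|_{p^*}^q\ge c\,l^{-\Theta_*}.$$

*Proof.* **Step 1: tools for checking the restrictions.** Put $\tau_0=\min\{\tau,1-\tau\}$. For $0<a\le1/4$ and $0<b\le\tau_0$, define a law $\nu_{a,b}$ on $[-a,a]$ as follows. For $0\le t\le a$, each of $(0,t)$ and $(-t,0)$ has mass $bt^{q-1}$. The points $-a$ and $a$ have masses $\tau-ba^{q-1}$ and $1-\tau-ba^{q-1}$.

This law has $\tau$-quantile zero and satisfies the pointwise part of (A3) with $a_x=1$ and $b_x=b$. Unless stated otherwise, $y-f^*(x)$ has law $\nu=\nu_{1/4,\tau_0}$, and $K_t=0$. The point $0$ carries all input mass not assigned elsewhere.

For (A2), consider the absolutely convex hull of $m$ functions bounded by $b$. For $\eta<b$, Maurey's sampling argument gives an $\eta$-net in any $L^2(Q)$ with at most $\binom{2m+k}k$ elements, where $k=\lceil b^2/\eta^2\rceil$. For $\eta\ge b$, one ball suffices. Since $\log\binom{2m+k}k\le Cm^{1-\mu/2}k^{\mu/2}$, the entropy is at most

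$$Cm^{1-\mu/2}b^\mu\eta^{-\mu}.$$

Each kernel below has two nonzero sections bounded by $1$, and possibly $m$ further sections bounded by $m^{1/2-1/\mu}$. Thus (A2) holds with a uniform constant.

For (A1), we use the spectral moment inequality: if $f=T^\beta\psi$ and $s\le\beta$, then

$$f=T^sg\quad\text{with}\quad\|g\|_2\le\|\psi\|_2^{s/\beta}\|f\|_2^{1-s/\beta}.\tag{6.2}$$

**Step 2: a common construction.** Let $e_j$ be the indicator of the point $j$. Give the points $1$ and $2$ mass $1/8$ each. For $0<a\le1/4$, put $\eta=a^{q-1}$ and

$$K_2=\eta e_1+e_2,\qquad f^*=\tfrac12K_2-a^qe_1 .$$

At the point $1$, let the noise be $0$ with probability $1/2$ and have law $\nu$ otherwise.

Let $c_1=4^{-1/(q-1)}$ and $t_0=1/2-c_1a$. The right derivative of $t\mapsto\mathcal E_z(tK_2)$ at $t_0$ is the mean $\bar\xi$ of the variables

$$\xi_i=K_2(x_i)\big(\mathbf 1\{y_i\le t_0K_2(x_i)\}-\tau\big),\qquad i\le l.$$

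Since $t_0\eta\ge f^*(1)$,

$$E\xi_i\ge\frac18\Big(\frac{(1-\tau)\eta}2-\frac{\tau_0\eta}4\Big)\ge\frac{\tau_0\eta}{32}.\tag{6.3}$$

Also $|\xi_i|\le1$, and the noise at the point $2$ gives $\operatorname{Var}\xi_i\ge c$.

Suppose that $\bar\xi>0$, and add to $\mathcal E_z(tK_2)$ any penalty that is nondecreasing for $t\ge0$. By convexity of the empirical risk, every minimizer has $t\le t_0$. Any $f$ with $f(2)\le t_0$ satisfies

$$\|\pi f-f^*\|_{p^*}^q\ge ca^q.\tag{6.4}$$

**Step 3: proof of (a).** Give the point $3$ mass $1/(2n)$, and put $K_3=e_1$ and $a=n^{-s/q}/4$. From $Th=\sum_t\rho_X(\{t\})\langle h,K_t\rangle K_t$ we get

$$Te_2=K_2/64,\qquad T(e_1-\eta e_2)=e_1/(16n).$$

Since $a^q\le n^{-s}$, (6.2) proves (A1).

With probability at least $1/2$, no input equals $3$. On this event every $f_\alpha$ has the form $tK_2$.

If $t\le(1-a)/2$, Lemma 3.1 gives $\Delta(\pi f_\alpha)\ge ca^q$. Otherwise $\pi f_\alpha(1)-f^*(1)\ge a^q/2$. The conditional risk at the point $1$ has slope at least $(1-\tau)/2$ to the right of $f^*(1)$, so again $\Delta(\pi f_\alpha)\ge ca^q$.

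Conditionally on the same event, the $\xi_i$ remain i.i.d. and bounded, with positive mean and variance at least $c$. By the Berry–Esseen theorem, $\bar\xi>0$ with conditional probability at least $1/3$ for large $l$. If the point $2$ is not sampled, then $f_z=0$. If it is sampled, the penalty in (2.1) reduces to $\gamma_A|t|+\gamma_It^2J(K_2)$. In either case (6.4) applies, which proves (a).

**Step 4: the problem for (b).** Put $\varepsilon=l^{-\Theta_*}$, $\sigma=\varepsilon^{1/(2\bar s)}$ and $R=\varepsilon/\sigma\ge1$. By (3.2), $R^\mu=l\varepsilon^{2-\zeta_*}$. Choose

$$(w,a_0)=\begin{cases}(1/8,\ \varepsilon^{1/q}/4),&\text{if }\zeta_*=(2-\mu)/q,\\(\varepsilon^{\zeta_*}/8,\ 1/4),&\text{otherwise.}\end{cases}$$

Let $b=\tau_0w^{1/p}$, let $m$ be the largest power of two not exceeding $(R/a_0)^\mu$, and let $N=lw/m$. In both cases, substitution gives

$$wba_0^q\asymp\varepsilon,\qquad N\asymp(ba_0^{q-1})^{-2},\qquad\Gamma:=a_0m\sqrt N/l\asymp\varepsilon.\tag{6.5}$$

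Moreover, $l/m$ grows like a positive power of $l$, and either $N\to\infty$ or $N\asymp1$.

Add to the construction of Step 2 points $v_1,\dots,v_m$, each of mass $w/m$ and with noise law $\nu_{a_0,b}$. Note that $f^*(v_j)=0$. The choice of $b$ ensures (A3).

Also add points $t_1,\dots,t_m$, each of mass $1/(8m)$. Let $H$ be an $m\times m$ Hadamard matrix. Put $K(v_i,t_j)=m^{1/2-1/\mu}H_{ij}$, and let $K_{t_j}$ vanish elsewhere.

Finally, give the point $3$ mass $1/8$ and put

$$K_3=\tfrac12K_2-\sigma'e_1,\qquad\sigma'=c_2\sigma/4,\qquad a^q=(\sigma')^{2\bar s}/5 .$$

The constant $c_2\le1$ will be chosen in Step 6, using only the observations at the $v_j$. We have $a^q\asymp\varepsilon$, and $a\le1/4$ for large $l$. Direct calculation gives

$$Te_2=\frac5{128}\Big(\frac12K_2-\frac{\sigma'}5e_1\Big).$$

For $s\ge1/2$, the function in parentheses is $f^*$, which proves (A1).

For $s<1/2$, that function differs from $f^*$ by a multiple of $e_1$ with coefficient at most $(\sigma')^{2s}$ in absolute value. Now $e_1=(\frac12K_2-K_3)/\sigma'$ is the image under $L_K$ of a function of norm at most $C/\sigma'$. By polar decomposition, the same is true with $T^{1/2}$ in place of $L_K$. Hence (6.2) proves (A1) in this case too.

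With probability tending to one, uniformly in $u$, all of the points $2,3,t_1,\dots,t_m$ are sampled. We work on this event. The graph term vanishes, so (2.1) splits into one problem for the coefficients of $K_2,K_3$ and another for those of the $K_{t_j}$.

**Step 5: the case $\gamma_A\ge c_2\sigma$.** Replacing a term $\theta K_3$ by $(\theta/2)K_2$ lowers the penalty by at least $2\sigma'|\theta|$. It changes the empirical risk by at most $\sigma'|\theta|$. So a minimizer does not use $K_3$.

Since $R\ge1$ and $\zeta_*\le(2-\mu)/q$,

$$l\eta^2\asymp l\varepsilon^{2-2/q}\ge\varepsilon^{-\mu/q}\to\infty .$$

By (6.3) and Chebyshev's inequality, $\bar\xi>0$ with probability tending to one. Then (6.4) gives an error of at least $c\varepsilon$, simultaneously for all $\gamma_A\ge c_2\sigma$.

**Step 6: the case $\gamma_A<c_2\sigma$.** Define

$$U_j=\sum_{i\le l:\,x_i=v_j}\big(\tau-\mathbf 1\{y_i<a_0\}\big),\qquad V_j=\sum_{i\le l:\,x_i=v_j}\big(\tau-\mathbf 1\{y_i\le0\}\big).$$

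By (6.5), $EU_j=-Nba_0^{q-1}\ge-C\sqrt N$. Also $\operatorname{Var}U_j\asymp N$. There is $c_3>0$ such that

$$\Pr(U_j\ge c_3\sqrt N)\ge c_3 .$$

When $N\to\infty$, this follows from the Berry–Esseen theorem, whose error here is $O(N^{-1/2})$. When $N\asymp1$, with probability bounded below exactly one labeled input equals $v_j$ and its label is $a_0$, in which case $U_j=\tau$.

Let $I=\{j:U_j\ge c_3\sqrt N\}$. Since $E|I|\ge c_3m$ and $|I|\le m$, we have $|I|\ge c_3m/2$ with probability at least $c_3/2$. Since $EV_j^2\le N$, Markov's inequality shows that, with probability at least $c_3/4$,

$$|I|\ge c_3m/2\qquad\text{and}\qquad\sum_jV_j^2\le4mN/c_3.\tag{6.6}$$

Assume (6.6), and consider the function equal to $a_0$ at $v_j$ for $j\in I$ and zero elsewhere. By orthogonality of $H$, its coefficients in the $K_{t_j}$ have $l_1$ norm at most $a_0m^{1/\mu}\le R$. By convexity of the loss, its empirical risk is smaller than that of zero by at least

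$$\frac{a_0}l\sum_{j\in I}U_j\ge c_3^2\Gamma/2 .$$

By (6.5) we can choose $c_2$ so that $c_2\varepsilon\le c_3^2\Gamma/4$. The penalty of this function is at most $\gamma_AR\le c_2\varepsilon$. Hence the minimizer lowers the empirical risk on the points $v_j$ by at least $c_3^2\Gamma/4$, compared with zero.

Put $\chi_j=\min\{|f_z(v_j)|/a_0,1\}$. The labels at $v_j$ lie in $[-a_0,a_0]$, so truncation to this interval does not increase their loss. By convexity at zero, the reduction of the empirical risk at $v_j$ is therefore at most $a_0\chi_j|V_j|/l$. The Cauchy–Schwarz inequality and (6.6) give

$$c_3^2\Gamma/4\le C\,\Gamma\Big(\frac1m\sum_j\chi_j^2\Big)^{1/2}.$$

It follows that $m^{-1}\sum_j\chi_j^{p^*}\ge c$, by $\chi_j\le1$ if $p^*\le2$ and by Jensen's inequality otherwise. Consequently

$$\|\pi f_z-f^*\|_{p^*}^q\ge c\,w^{1+1/p}a_0^q\ge c\varepsilon .$$

For large $l$, the events of Steps 4–6 hold together with probability at least $c_3/8$. This proves (b). □

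**Corollary 6.3.** *For $0\le u\le l$, the best worst-case exponent of $\|\pi f_z-f^*\|_{p^*}^q$ attainable by tuning (2.1) is $\min\{s,\vartheta_*\}$. More unlabeled data improve this exponent if and only if $s<\vartheta_*$. With $u\asymp l^k$ and $k\ge1$, the exponent is $\min\{ks,\Theta_*\}$.*

*Proof.* Theorems 6.1 and 6.2 give the exponent $\min\{ks,\Theta_*\}$ whenever $l+u\asymp l^k$. If $s\ge1/2$, then $\Theta_*=\vartheta_*$. If $s<1/2$, then $1/\Theta_*<2+2(1/(2s)-1)=1/s$, so $s<\Theta_*\le\vartheta_*$. □

For example, take $p=\infty$, $q=2$, $\mu=1$, $s=2/3$ and $u=l$. The exact rate for the squared $L^2$ error is $l^{-2/3}$, while the bound in [1, Theorem 6.1] is at best $l^{-1/3}$.

## 7. The Sparsity of the Algorithm

For a smooth target, a vanishing fraction of the labeled inputs supplies enough centres.

**Proposition 7.1.** *Suppose $s>\vartheta$, and fix $\beta\in(\vartheta,s]$ with $\beta\mu<1$. Put $m=\lceil l^{\vartheta/\beta}\rceil$. Solve (2.1) with $\gamma_A=l^{-\vartheta}$ and $0\le\gamma_I\le l^{-\vartheta}$, under the constraint $\alpha_i=0$ for $i>m$. The resulting estimator has at most $m=o(l)$ nonzero coefficients, and with probability at least $1-\delta$,*

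$$\|\pi f_z-f^*\|_{p^*}^q+\Delta(\pi f_z)\le C\Lambda l^{-\vartheta}.$$

*Proof.* Propositions 4.1 and 5.1 remain valid when the comparison vector satisfies the same constraint. Proposition 4.2, applied to $x_1,\dots,x_m$, provides such a vector with $\Omega(\alpha)\le R_0$ and $\|f_\alpha-f^*\|_2\le C\Lambda l^{-\vartheta}$. The rest is the case $s\ge1/2$ in the proof of Theorem 6.1. □

When $s\mu<1$ we may take $\beta=s$. The order $l^{\vartheta/s}$ is then also necessary for this excess risk with sampled centres. This follows from the first assertion of Theorem 6.2(a), whose proof applies with $m$ in place of $n$.

## 8. Conclusion

The worst-case rate of algorithm (2.1) is $l^{-\Theta_*}+(l+u)^{-s}$. This holds up to constants when $p^*>2-\mu$, and up to an arbitrarily small loss in the first exponent otherwise. For $u=l$, it raises the exponent of [1] from at most $s/2$ to $\min\{s,\vartheta_*\}$.

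The lower bounds concern guarantees that are uniform over the class, and the examples depend on the sample sizes. The term $(l+u)^{-s}$ limits the excess risk of every expansion over the sampled inputs. The term $l^{-\Theta_*}$ is proved necessary only for (2.1), using a graph that carries no information about the target. Conditions (A1)–(A3) allow such a graph, so a better rate from the Laplacian term would need an additional assumption linking the weights to $f^*$.
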